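\documentclass{amsart}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage[margin=1.4in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title[A short convergence proof for blind super-resolution]{A short convergence proof for an alternating method in Plug-and-Play blind super-resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Blind super-resolution of magnetic resonance images leads to a non-convex problem in two unknowns, the image and the blur kernel. Cannas et al.\ solve it by alternating a forward-reflected-backward step with a line search gradient projection step. They deduce convergence of the iterates from an abstract theorem on Kurdyka--\L{}ojasiewicz (KL) descent methods. We give a short, self-contained proof of their result. The merit function has an auxiliary variable, which normally stores the previous image. We choose this variable so that it gives back the energy lost in the current iteration. The KL inequality then bounds each step directly, and no abstract convergence theorem, uniformized KL inequality or recursion between consecutive steps is needed. The same proof covers image steplengths twice as large.
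\end{abstract}
\maketitle

\section{Introduction}
Some markers of multiple sclerosis, such as the central vein sign, are hard to see in magnetic resonance images from the widely used 1.5 T scanners. To sharpen such images, Cannas, Mariottini, Massacesi, Porta, Rebegoldi and Sebastiani \cite{Cannas} estimate a high-resolution image $x$ together with a blur kernel $\theta$. This leads them to a problem of the form
\begin{equation}\label{eq:problem}
\min_{x\in\R^n,\ \theta\in\R^p} F(x,\theta)\equiv f(x,\theta)+\phi(x)+\iota_\Omega(\theta),
\end{equation}
where $f$ and $\phi$ are smooth and $\iota_\Omega$ is the indicator function of a nonempty closed convex set $\Omega\subseteq\R^p$. Their algorithm treats the two blocks by different methods. Their main theorem \cite[Theorem 3.5]{Cannas} says that bounded iterates converge to a stationary point, provided that a merit function $H$ satisfies the Kurdyka--\L{}ojasiewicz (KL) inequality.

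The proof in \cite{Cannas} uses three lemmas to verify five hypotheses of an abstract convergence theorem \cite[Theorem 14]{BPR24}, which is a version of the scheme in \cite{BOPR}. In that scheme the subgradient produced by one iteration is paired with the decrease produced by the next. One obtains a recursion between consecutive steps, which is summed after the KL inequality has been made uniform over the set of limit points.

\textit{Contributions.} We prove the theorem directly from the definition of the KL property.
\begin{itemize}
\item[\textit{(i)}] Given a decreasing energy $h_k$, we use the auxiliary variable of $H$ to build a point $z_k$, close to the $k$-th iterate, such that
\[
H(z_k)\geq h_k,\qquad \dist(0,\partial H(z_k))\leq q\sqrt{h_k-h_{k+1}}.
\]
Here the value, the subgradient and the decrease all belong to the same iteration. The KL inequality at $z_k$ therefore bounds the $k$-th step at once, and convergence follows from the monotonicity of one scalar sequence.
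\item[\textit{(ii)}] With no extra work, the argument doubles the admissible range of the image steplength and drops some of the assumptions of \cite{Cannas}.
\end{itemize}

\textit{Related works.} The elementary decrease and subgradient estimates below are shorter forms of \cite[Lemmas 3.2 and 3.3]{Cannas}, which build on \cite{Wang}. We prove them in full. Adapting the weight of the memory term in the energy to the steplength is customary for inertial methods \cite{iPiano}. Our last step is \L{}ojasiewicz's classical trapping argument, in the one-step form given for smooth functions by Absil, Mahony and Andrews \cite{AMA}. The two-step form usual for nonsmooth problems can be found in \cite{ABS,BST}.

Two earlier ideas are close to our construction. In \cite{BLPPR} the KL inequality is applied at the proximal-gradient point and transferred to the iterate by concavity. In \cite{BPR21} a quadratic slack variable is added to the objective to absorb the error of an inexact proximal step; see also \cite[Section 3]{BOPR}. In this line of work, recently applied to Plug-and-Play methods in \cite{Parenti,Porta}, the value at the auxiliary point is required to dominate the energy \emph{after} the step. We make it dominate the energy \emph{before} the step, and this is what removes the recursion.

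\textit{Contents.} Section \ref{sec:model} recalls the imaging model. Section \ref{sec:approach} states the algorithm and contains the whole proof. Section \ref{sec:conclusions} concludes.

\section{The model}\label{sec:model}
Let $b$ be the observed image and $S$ a downsampling matrix. The instance of \eqref{eq:problem} studied in \cite{Cannas} is
\begin{gather*}
f(x,\theta)=\frac12\|S(\theta*x)-b\|^2,\qquad \phi(x)=\frac{\beta}{2}\|x-N_\sigma(x)\|^2,\\
\Omega=\Big\{\theta\in[0,M]^p:\ \sum_i\theta_i=1\Big\}.
\end{gather*}
Here $\phi$ is the Plug-and-Play regularizer of \cite{Hurault}, with weight $\beta>0$ and a pretrained denoising network $N_\sigma$. A bound $M<1$ prevents the kernel from collapsing to a single pixel. Like the theorem of \cite{Cannas}, our analysis concerns the general problem \eqref{eq:problem} and does not use these formulas.

\section{The approach}\label{sec:approach}
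Algorithm \ref{alg:1} is the method of \cite{Cannas}. The image is updated by a forward-reflected-backward step \cite{MT,Wang}, and the kernel by gradient projection with Armijo backtracking \cite{BLPPR}. By $\prox_{\alpha G}(a)$ we mean a global minimizer of $G+\frac1{2\alpha}\|\cdot-a\|^2$; if there are several, any one may be taken. Since $\Omega$ is convex, $\theta_k\in\Omega$ for all $k$.

\begin{algorithm}[ht]
\caption{The asymmetric alternating method of \cite{Cannas}}\label{alg:1}
\raggedright
\smallskip
Data: $x_{-1},x_0\in\R^n$, $\theta_0\in\Omega$, $\alpha_x,\alpha_\theta>0$, $\rho\geq0$, $\nu,\gamma\in(0,1)$.\\
\textsc{For} $k=0,1,\ldots$
\begin{itemize}
\item[] \textsc{Step 1.1.} $y_k=x_k+\rho\,(\nabla\phi(x_{k-1})-\nabla\phi(x_k))$.
\item[] \textsc{Step 1.2.} $x_{k+1}=\prox_{\alpha_xf(\cdot,\theta_k)}(y_k-\alpha_x\nabla\phi(x_k))$.
\item[] \textsc{Step 2.1.} $g_k=\nabla_\theta f(x_{k+1},\theta_k)$, \ $\hat\theta_k=\proj_\Omega(\theta_k-\alpha_\theta g_k)$, \ $d_k=\hat\theta_k-\theta_k$.
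\item[] \textsc{Step 2.2.} $\lambda_k$ is the largest $\lambda\in\{1,\gamma,\gamma^2,\ldots\}$ such that
\[
f(x_{k+1},\theta_k+\lambda d_k)\leq f(x_{k+1},\theta_k)+\nu\lambda\,g_k^Td_k.
\]
\item[] \textsc{Step 2.3.} $\theta_{k+1}=\hat\theta_k$ if $f(x_{k+1},\hat\theta_k)<f(x_{k+1},\theta_k+\lambda_kd_k)$, and $\theta_{k+1}=\theta_k+\lambda_kd_k$ otherwise.
\end{itemize}
\end{algorithm}

\subsection{Convergence properties}
We work under the following hypotheses.

\begin{assumption}\label{ass:1}\leavevmode
\begin{itemize}
\item[\textit{(i)}] $f:\R^n\times\R^p\to\R$ is differentiable and $\nabla f$ is Lipschitz continuous on bounded sets.
\item[\textit{(ii)}] $\phi:\R^n\to\R$ is differentiable and $\nabla\phi$ is $L_\phi$-Lipschitz continuous.
\item[\textit{(iii)}] $L_\phi(\alpha_x+2\rho)<1$.
\item[\textit{(iv)}] Algorithm \ref{alg:1} generates a bounded sequence $w_k=(x_k,\theta_k)$, $k\in\N$.
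\end{itemize}
\end{assumption}

\begin{remark}
The hypotheses of \cite[Theorem 3.5]{Cannas} imply Assumption \ref{ass:1}. They contain (i), (ii) and (iv), and their bounds on $\rho$ and $\alpha_x$ amount to $L_\phi(2\alpha_x+2\rho)<1$. They also ask for globally Lipschitz partial gradients, a single-valued proximal operator and a lower bound on $f+\phi$, none of which we use.
\end{remark}

The merit function of \cite{Cannas} is
\[
H(x,y,\theta)=F(x,\theta)+\frac1{4\alpha_x}\|x-y\|^2,\qquad \dom H=\R^n\times\R^n\times\Omega.
\]
Each of $F$ and $H$ is a $C^1$ function plus the indicator of a closed convex set. Its limiting subdifferential is therefore the gradient of the former plus the normal cone to the latter \cite[Exercise 8.8(c), Proposition 8.12]{RW}. Thus, for $\theta\in\Omega$,
\[
\partial F(x,\theta)=\nabla f(x,\theta)+\{\nabla\phi(x)\}\times\partial\iota_\Omega(\theta),
\]
where $\partial\iota_\Omega(\theta)=\{v:\ v^T(\theta'-\theta)\leq0\ \ \forall\,\theta'\in\Omega\}$, and
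\begin{equation}\label{eq:dH}
\dist(0,\partial H(x,x+t,\theta))\leq\dist(0,\partial F(x,\theta))+\frac{\|t\|}{\alpha_x},\qquad\forall\,t\in\R^n.
\end{equation}
A point $w$ is stationary for \eqref{eq:problem} if $0\in\partial F(w)$. We also use the descent lemma: $|G(a+d)-G(a)-\nabla G(a)^Td|\leq\frac L2\|d\|^2$ if $\nabla G$ is $L$-Lipschitz on the segment $[a,a+d]$.

Set
\begin{gather*}
u_k=x_{k+1}-x_k,\qquad e_k=y_k-x_k,\qquad \hat w_k=(x_{k+1},\hat\theta_k),\\
s_k=\big(\|u_k\|^2+\|u_{k-1}\|^2+\|d_k\|^2\big)^{1/2}.
\end{gather*}
Then $\|e_k\|\leq\rho L_\phi\|u_{k-1}\|$ and $\|w_{k+1}-w_k\|\leq s_k$. By \textsc{Step 1.2}, $x_{k+1}$ minimizes
\begin{equation}\label{eq:sub}
x\mapsto f(x,\theta_k)+\Big(\nabla\phi(x_k)-\frac{e_k}{\alpha_x}\Big)^T(x-x_k)+\frac1{2\alpha_x}\|x-x_k\|^2.
\end{equation}
The optimality conditions for this problem and for the projection in \textsc{Step 2.1} are
\begin{equation}\label{eq:opt}
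\nabla_xf(x_{k+1},\theta_k)+\nabla\phi(x_k)=\frac{e_k-u_k}{\alpha_x},\qquad
-g_k-\frac{d_k}{\alpha_\theta}\in\partial\iota_\Omega(\hat\theta_k).
\end{equation}
Testing the inclusion with $\theta'=\theta_k$ gives
\begin{equation}\label{eq:gd}
\|d_k\|^2\leq-\alpha_\theta\,g_k^Td_k.
\end{equation}
In particular $\|d_k\|\leq\alpha_\theta\|g_k\|$ is bounded, so one ball contains all the points $(x_{k+1},\theta_k)$ and $\hat w_k$. We fix a Lipschitz constant $\ell>0$ of $\nabla f$ on this ball.

The first lemma concerns the energy
\[
h_k=F(w_k)+\mu\|u_{k-1}\|^2,\qquad\text{where}\quad\mu=\frac{1-\alpha_xL_\phi}{4\alpha_x}>0,
\]
and its decrement $\delta_k=h_k-h_{k+1}$.

\begin{lemma}\label{lem:decrease}
Under Assumption \ref{ass:1}, there is $c>0$ such that $\delta_k\geq c\,s_k^2$ for all $k\in\N$.
\end{lemma}

\begin{proof}
Compare the values of \eqref{eq:sub} at $x_{k+1}$ and $x_k$, and add the descent lemma for $\phi$. This gives
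\[
F(x_{k+1},\theta_k)-F(w_k)+2\mu\|u_k\|^2\leq\frac{e_k^Tu_k}{\alpha_x}\leq\frac{\rho L_\phi}{2\alpha_x}\big(\|u_k\|^2+\|u_{k-1}\|^2\big).
\]
With $c_x=\mu-\frac{\rho L_\phi}{2\alpha_x}$, which is positive by Assumption \ref{ass:1}(iii), this reads
\begin{equation}\label{eq:decx}
F(x_{k+1},\theta_k)+\mu\|u_k\|^2\leq h_k-c_x\big(\|u_k\|^2+\|u_{k-1}\|^2\big).
\end{equation}
For $\lambda\in[0,1]$, the descent lemma and \eqref{eq:gd} give
\[
f(x_{k+1},\theta_k+\lambda d_k)-f(x_{k+1},\theta_k)\leq\Big(1-\frac{\ell\alpha_\theta\lambda}{2}\Big)\lambda\,g_k^Td_k.
\]
Since $g_k^Td_k\leq0$, \textsc{Step 2.2} accepts any trial value $\lambda\leq\frac{2(1-\nu)}{\ell\alpha_\theta}$. Hence $\lambda_k\geq\lambda_{\min}=\min\{1,\frac{2\gamma(1-\nu)}{\ell\alpha_\theta}\}$, and \textsc{Steps 2.2--2.3} together with \eqref{eq:gd} yield
\begin{equation}\label{eq:dectheta}
F(w_{k+1})-F(x_{k+1},\theta_k)\leq\nu\lambda_{\min}\,g_k^Td_k\leq-\frac{\nu\lambda_{\min}}{\alpha_\theta}\|d_k\|^2.
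\end{equation}
Add \eqref{eq:decx} and \eqref{eq:dectheta}, and take $c=\min\{c_x,\nu\lambda_{\min}/\alpha_\theta\}$.
\end{proof}

We now define the points at which the KL inequality will be applied. In \cite{Cannas} these are $(x_{k+1},x_k,\hat\theta_k)$, but the middle argument is at our disposal. Since $\delta_k\geq0$, we may pick any $t_k\in\R^n$ with
\begin{equation}\label{eq:lift}
\frac{\|t_k\|^2}{4\alpha_x}=\mu\|u_k\|^2+\delta_k,\qquad\text{and set}\qquad z_k=(x_{k+1},\,x_{k+1}+t_k,\,\hat\theta_k)\in\dom H.
\end{equation}

\begin{lemma}\label{lem:lift}
Under Assumption \ref{ass:1}, there is $q>0$ such that
\[
H(z_k)\geq h_k\qquad\text{and}\qquad\dist(0,\partial H(z_k))\leq q\sqrt{\delta_k},\qquad\forall\,k\in\N.
\]
\end{lemma}

\begin{proof}
\textsc{Step 2.3} ensures $F(\hat w_k)\geq F(w_{k+1})$, so
\[
H(z_k)=F(\hat w_k)+\mu\|u_k\|^2+\delta_k\geq h_{k+1}+\delta_k=h_k.
\]
By \eqref{eq:opt}, the set $\partial F(\hat w_k)$ contains the vector
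\[
\nabla f(\hat w_k)-\nabla f(x_{k+1},\theta_k)+\Big(\nabla\phi(x_{k+1})-\nabla\phi(x_k)+\frac{e_k-u_k}{\alpha_x},\ -\frac{d_k}{\alpha_\theta}\Big),
\]
whose norm is at most $\big(\ell+L_\phi+\frac{1+\rho L_\phi}{\alpha_x}+\frac1{\alpha_\theta}\big)s_k$. By Lemma \ref{lem:decrease}, $s_k^2\leq\delta_k/c$ and $\|t_k\|^2\leq4\alpha_x(1+\mu/c)\,\delta_k$. The second claim now follows from \eqref{eq:dH}.
\end{proof}

Following \cite[Definition 3]{BST}, $H$ has the \emph{KL property} at $z_*\in\dom H$ if there are a neighborhood $\mathcal U$ of $z_*$, a number $\upsilon\in(0,+\infty]$ and a continuous concave function $\xi:[0,\upsilon)\to[0,+\infty)$, with $\xi(0)=0$, $\xi\in C^1(0,\upsilon)$ and $\xi'>0$, such that
\begin{equation}\label{eq:KL}
\xi'(H(z)-H(z_*))\,\dist(0,\partial H(z))\geq1
\end{equation}
whenever $z\in\mathcal U$ and $0<H(z)-H(z_*)<\upsilon$.

\begin{theorem}\label{thm:main}
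Under Assumption \ref{ass:1}, if $H$ has the KL property at each point of its domain, then $\{(x_k,\theta_k)\}_{k\in\N}$ converges to a stationary point of \eqref{eq:problem}.
\end{theorem}

\begin{proof}
Let $w_*=(x_*,\theta_*)$ be a limit point of $\{w_k\}$, and let $z_*=(x_*,x_*,\theta_*)\in\dom H$. The sequence $\{h_k\}$ is bounded because $\{w_k\}$ is, and it is nonincreasing by Lemma \ref{lem:decrease}. Hence $\delta_k\to0$, and so $s_k\to0$ and $t_k\to0$. Passing to a subsequence along which $w_k\to w_*$ shows that $\lim h_k=F(w_*)=H(z_*)$. After subtracting a constant from $\phi$, we may assume that this limit is $0$.

Take $\mathcal U,\upsilon,\xi$ from the KL property at $z_*$. As $H$ is continuous on its domain, we may shrink $\mathcal U$ so that $H<\upsilon$ on $\mathcal U\cap\dom H$. Since $z_k-(x_k,x_k,\theta_k)\to0$, there are $\varepsilon>0$ and $k_0$ such that, for $k\geq k_0$, we have $h_k<\upsilon$, and $z_k\in\mathcal U$ whenever $\|w_k-w_*\|<\varepsilon$.

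Let $k\geq k_0$ and $\|w_k-w_*\|<\varepsilon$. If $\delta_k>0$, then $0<h_k\leq H(z_k)<\upsilon$. Since $\xi'$ is nonincreasing, \eqref{eq:KL} at $z_k$ and Lemma \ref{lem:lift} give $1\leq q\,\xi'(h_k)\sqrt{\delta_k}$. Multiply by $\sqrt{\delta_k/c}$ and use the concavity inequality $\xi'(h_k)\delta_k\leq\xi(h_k)-\xi(h_{k+1})$ to get
\begin{equation}\label{eq:onestep}
\|w_{k+1}-w_k\|\leq\sqrt{\delta_k/c}\leq\frac q{\sqrt c}\big(\xi(h_k)-\xi(h_{k+1})\big).
\end{equation}
If $\delta_k=0$, then \eqref{eq:onestep} holds as well, because all three terms vanish.

Now put
\[
V_k=\|w_k-w_*\|+\frac q{\sqrt c}\,\xi(h_k),\qquad k\geq k_0.
\]
By \eqref{eq:onestep}, $V_k<\varepsilon$ implies $V_{k+1}\leq V_k$. Moreover $\liminf V_k=0$, since $w_*$ is a limit point and $h_k\to0$. So $V_k$ falls below $\varepsilon$ at some index, is nonincreasing from then on, and tends to $0$. Thus $w_k\to w_*$.

Finally, $u_k$, $e_k$ and $d_k$ tend to $0$, and the inequalities defining $\partial\iota_\Omega$ are preserved under limits. Letting $k\to\infty$ in \eqref{eq:opt} gives $\nabla_xf(w_*)+\nabla\phi(x_*)=0$ and $-\nabla_\theta f(w_*)\in\partial\iota_\Omega(\theta_*)$, that is, $0\in\partial F(w_*)$.
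\end{proof}

\begin{remark}\label{rem:armijo}
The theorem remains true if \textsc{Step 2.3} is replaced by the plain Armijo update $\theta_{k+1}=\theta_k+\lambda_kd_k$. Lemma \ref{lem:decrease} is unaffected, and \eqref{eq:decx}--\eqref{eq:dectheta} also give $\nu\lambda_{\min}|g_k^Td_k|\leq\delta_k$. By the descent lemma,
\[
F(\hat w_k)\geq F(x_{k+1},\theta_k)+g_k^Td_k-\frac\ell2\|d_k\|^2\geq F(w_{k+1})-C\delta_k,\qquad C=\frac1{\nu\lambda_{\min}}+\frac{\ell}{2c}.
\]
Lemma \ref{lem:lift} therefore holds once $\delta_k$ is replaced by $(1+C)\delta_k$ in \eqref{eq:lift}, and the proof of Theorem \ref{thm:main} is unchanged.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
The convergence theorem of \cite{Cannas} follows from the descent lemma, the optimality conditions of the two updates and the KL property at a single point. The simplification comes from the choice \eqref{eq:lift}. It absorbs both the memory term of the reflected step and the gap between the projected point and the accepted iterate, and it leaves the one-step inequality \eqref{eq:onestep} familiar from smooth gradient descent. It also frees the energy $h_k$ from being a value of $H$ along the iterates, which accounts for the larger range of $\alpha_x$.

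\end{document}
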